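# On the generalization of gradient descent when chaos outruns mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Training algorithms that do not converge can be studied through the long-run statistics of their loss. Chandramoorthy, Loukas, Gatmiry and Jegelka (2022) argued that fast mixing makes these statistics $O(1/n)$-stable to a change in one of $n$ samples. We determine the rate that mixing guarantees for constant-step stochastic gradient descent on smooth losses. Suppose that the expected loss relaxes like $\lambda^t$ and that perturbations grow at most like $\Lambda^t$, and put $\kappa=\log(1/\lambda)/\log\Lambda$. At batch size $m$, the stability coefficient is $O(1/n)$ if $\kappa>1$, and at most $m^{1-\kappa+o(1)}/n$ otherwise. Our main result is a matching example for every $\kappa\in(0,1]$. Its weights reach equilibrium in total variation at rate $2^{-t}$ on every training set, yet its expected generalization gap is $\Omega(m^{1-\kappa}/n)$, with an extra logarithm at $\kappa=1$. For full-batch gradient descent we also find the optimal dependence on the dimension.

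## 1 Introduction

With a constant step size, the weights of a model may keep moving long after its loss statistics have settled. Chandramoorthy et al. (2022) introduced *statistical algorithmic stability* (SAS) for this regime. The SAS coefficient $\beta$ is the largest change in a long-run average loss caused by replacing one training sample. Their Theorem 1 shows that a small $\beta$ implies generalization. Their Theorem 2 states that

$$\beta=O\!\left(\frac{L_D}{n(1-\lambda)}\right).\tag{1}$$

Here $L_D$ is the Lipschitz constant of the gradient in the data. The number $\lambda$ is the mixing rate of an auxiliary Markov operator on loss values, whose mixing they derive from total variation mixing of the weights.

The perturbation theorem behind (1), due to Rudolf and Schweizer (2018), requires contraction between pairs of starting points. This is stronger than convergence to equilibrium: a chaotic map can mix quickly while it separates nearby orbits. How much stability does fast convergence to equilibrium provide by itself?

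**Contributions.** The answer depends on the ratio $\kappa$ of the rate of relaxation to the rate of expansion.

In Section 3 we prove that $\beta=O(1/n)$ when $\kappa>1$, and that $\beta\le m^{1-\kappa+o(1)}/n$ when $\kappa\le1$. Only the *expected loss* has to relax. We need no contraction, injected noise or unique invariant measure. For comparison, the standard argument compares two orbits up to time $t$ and uses mixing afterwards. For full-batch gradient descent (GD) it gives $\min_t(\Lambda^t/n+\lambda^t)\asymp n^{-\kappa/(1+\kappa)}$, which never reaches $1/n$.

In Section 4 we construct smooth losses that attain our bound. For $0<\kappa<1$, the resulting worst-case rates in dimension $d$ are as follows, up to factors $m^{o(1)}$.

| Quantity | Batch size $m$ | GD ($m=n$) |
|---|---|---|
| SAS coefficient, already for bounded $d$ | $m^{1-\kappa}/n$ | $n^{-\kappa}$ |
| Expected generalization gap | $m^{1-\kappa}/n$ for $d\gtrsim m\log m$ | $n^{-\kappa}\min(1,d/n)^{(1-\kappa)/2}$ |

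All our examples have $\lambda=1/2$ and bounded $L_D$. Thus (1) fails if $\lambda$ is read as the rate at which the law of the loss, or of all the weights, approaches equilibrium. No bound $O(n^{-c})$ with an exponent $c>0$ depending only on $\lambda$ can replace it.

### 1.1 Related work

**Stability over long training times.** The non-convex bounds of Hardt et al. (2016) grow with the number of steps. Time-uniform bounds were proved by Farghly and Rebeschini (2021) and Zhu et al. (2023), whose $1/n$ rates rest on contraction supplied by strong convexity or added noise. Lower bounds at finite horizons appear in Bassily et al. (2020), Amir et al. (2021) and Y. Zhang et al. (2022). Those examples are not required to mix.

**Chaotic training.** Kong and Tao (2020) and Chen et al. (2023) study chaos in GD. Tuci et al. (2026) bound the generalization gap on a random attractor by its dimension and a mutual information term. Our bounds contain no information term, and our stability bound is dimension-free.

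**Failure of linear response.** Physical measures need not depend on parameters in a Lipschitz way. Baladi et al. (2015) obtain matching Hölder exponents for unimodal families. The closest precedent for our example is Z. Zhang (2018), who constructs exponentially mixing skew products with arbitrarily small Hölder exponent. The mechanism we use, rare stretches of expansion, is familiar from Kesten (1973) and from the bubbling of attractors (Ashwin et al., 1994). Our contribution is to realize it as gradient descent, turn it into overfitting with dimension-free constants, and match its exponent by a general upper bound.

## 2 Gradient methods as dynamical systems: two competing rates

Section 2.1 fixes the learning problem. Section 2.2 defines the two rates.

### 2.1 Learning as a dynamical system

Let $S=(z_1,\dots,z_n)\in\mathcal Z^n$, and let $\ell(z,w)$ be a loss with weights $w\in\mathbb R^d$. For a finitely supported probability measure $P$ on $\mathcal Z$, put

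$$\phi_P(w)=w-\eta\,\mathbb E_{z\sim P}\nabla\ell(z,w).$$

The algorithm draws $w_0$ from a law $\rho$ that does not depend on $S$, and iterates $w_{t+1}=\phi_{P_t}(w_t)$. Here $P_t$ is the empirical measure of $(z_i)_{i\in\Xi_t}$, and the $\Xi_t$ are independent uniform $m$-element subsets of $[n]$.

Write $\langle\ell_z\rangle_S=\lim_t\mathbb E\,\ell(z,w_t)$. This limit exists under Assumption 3 below. By bounded convergence, it equals the time average used by Chandramoorthy et al. whenever that average is almost surely constant. The SAS coefficient is

$$\beta=\sup_{z,S,S'}|\langle\ell_z\rangle_S-\langle\ell_z\rangle_{S'}|,$$

where $S$ and $S'$ differ in one sample. For a data distribution $\mathcal D$, the risks and the expected gap are

$$R_S=\mathbb E_{z\sim\mathcal D}\langle\ell_z\rangle_S,\qquad \hat R_S=\frac1n\sum_i\langle\ell_{z_i}\rangle_S,\qquad G=\mathbb E_{S\sim\mathcal D^n}[R_S-\hat R_S].$$

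The usual exchange of one sample gives $|G|\le\beta$.

### 2.2 Expansion and relaxation

Derivatives are measured in the Euclidean operator norm.

**Assumption 1 (Smoothness).** For every $k\ge0$, $\sup_{z,w}\|D_w^k\ell(z,w)\|\le B_k<\infty$.

**Assumption 2 (Expansion).** There are $K\ge1$ and $\Lambda>1$ such that, for every sequence of finitely supported measures $P_t$ and every orbit starting in the support of $\rho$,

$$\|D\phi_{P_{t-1}}(w_{t-1})\cdots D\phi_{P_j}(w_j)\|\le K\Lambda^{t-j}\qquad(0\le j\le t).$$

Under Assumption 1 this always holds with $K=1$ and $\Lambda=1+\eta B_2$, but a smaller $\Lambda$ may be available.

**Assumption 3 (Relaxation of the loss).** There are $M$ and $\lambda\in(0,1)$ such that $|\mathbb E\,\ell(z,w_t)-\langle\ell_z\rangle_S|\le M\lambda^t$ for all $S\in\mathcal Z^n$, $z$ and $t$.

Our examples satisfy a stronger condition, which implies Assumption 3 with constant $2B_0M$.

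**Assumption 4 (Mixing of the weights).** For every $S\in\mathcal Z^n$, the iterates satisfy $|w_t|\le M$, and there is a law $\mu_S$ with $\|\mathrm{Law}(w_t)-\mu_S\|_{\rm TV}\le M\lambda^t$.

We set

$$\kappa=\frac{\log(1/\lambda)}{\log\Lambda}.$$

Constants $c,C>0$ may depend on $\eta,(B_k),K,\Lambda,M$ and $\lambda$. They never depend on $n$, $m$ or the dimension.

## 3 Relaxation that outruns expansion implies stability

**Theorem 1.** *Let Assumptions 1–3 hold. If $\kappa>1$, then $\beta\le C/n$. If $\kappa\le1$, then for every $\varepsilon>0$,*

$$\beta\le C_\varepsilon\frac{m^{1-\kappa+\varepsilon}}{n}.$$

*The same bounds hold for the uniform stability of $\mathbb E\,\ell(z,w_t)$ at every finite $t$. If $\kappa\le1$ and Assumption 4 also holds, then for every $\mathcal D$,*

$$|G|\le C_\varepsilon\frac{\min(m,\sqrt{nd})^{1-\kappa+\varepsilon}}{n}.$$

*Proof (sketch).* Replace each sample by a fixed point $z'$, independently with probability $s$. Let $g_t(s)$ be the increment of the expected loss from time $t$ to time $t+1$. Relaxation gives $|g_t|\lesssim\lambda^t$ for all $s$. Expansion bounds the $k$-th derivative of $g_t$ by about $(t\min(m,\Lambda^t))^k$. Interpolating with large $k$ bounds $g_t'(0)$ by nearly the *product* $\lambda^t\min(m,\Lambda^t)$. We sum over $t$ and use the symmetry of the algorithm to pass from a random replacement to any given one. Appendix A contains the full proof.

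## 4 A chaotic loss that attains the bound

### 4.1 The lower bound

Fix $\lambda=1/2$ and $\Lambda\ge2$. These choices cover every $\kappa\in(0,1]$. For $x\ge1$ define the increasing function

$$Q(x)=\sum_{r\ge0}2^{-r}\min(x,\Lambda^r).$$

The term $r=\lceil\log_\Lambda x\rceil$ gives $Q(x)\ge x^{1-\kappa}/2$. If $\kappa=1$, the terms $r\le\log_2x$ give $Q(x)\ge\log_2x$.

**Theorem 2.** *Let $\Lambda\ge2$. For every integer $q\ge1$ there are a nonnegative loss on $\mathcal Z=\{0,\pm e_1,\dots,\pm e_q\}\subset\mathbb R^q$, with $d\le Cq\log(2q)$ weights, and an absolutely continuous initial law $\rho$, such that the following hold for $\eta=1$ and all $n\ge m\ge1$. All constants depend only on $\Lambda$.*

1. *Assumptions 1–4 hold with expansion rate $\Lambda$ and $\lambda=1/2$.*
2. *For every $S$ and $z$, the time average of $\ell(z,w_t)$ converges almost surely to $\langle\ell_z\rangle_S$.*
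3. *$\beta\ge c\,Q(m)/n$.*
4. *If $q\le m$ and $\mathcal D$ is uniform on $\{\pm e_j\}$, then $G\ge c\,Q(\sqrt{mq})/n$.*

Part 2 is the ergodicity assumption of Chandramoorthy et al., on the support of $\rho$. Distinct data points are at distance at least one, so $L_D\le2B_1$.

Taking $q=1$ gives a single loss in fixed dimension that matches the stability bound of Theorem 1 for all $n$ and $m$. At $\kappa=1$ it has $\beta\gtrsim(\log m)/n$, so the condition $\kappa>1$ cannot be relaxed. Taking $q=m$ gives $G\gtrsim m^{1-\kappa}/n$.

Unused coordinates can be added to the example freely. For GD in any dimension $d$ above a fixed constant, take the largest $q\le n$ that fits. Part 4 and Theorem 1 then give the last entry of the table in Section 1.

### 4.2 The construction

The weights hold a chaotic clock and four registers. Most of the time the clock erases the registers, which causes mixing. Occasionally it lingers near an unstable periodic orbit. During such a stretch, the mean of one batch is passed between registers and amplified by $\Lambda$ at each step. Stretches of length $r$ have probability of order $2^{-r}$, which produces the sum $Q$.

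**The clock.** On $\mathbb T=\mathbb R/\mathbb Z$, let $(o_0,o_1,o_2,o_3)=(\frac1{14},\frac17,\frac27,\frac47)$. Then $2o_i=o_{i^+}$, where

$$0^+=1,\qquad1^+=2,\qquad2^+=3,\qquad3^+=1.$$

Put $\delta=1/100$ and

$$J_i=\{u:\mathrm{dist}(u,o_i)<\delta\},\qquad J=\bigcup_iJ_i,\qquad I=\bigcup_i\{u:2\delta/3<\mathrm{dist}(u,o_i)<\delta\}.$$

Since the $o_i$ are at least $1/14$ apart:

- **(F1)** If $u\in J_i$ and $2u\in J$, then $2u\in J_{i^+}$ and $\mathrm{dist}(u,o_i)<\delta/2$.
- **(F2)** If $u\in I$, then $2u\notin J$ and $4u\notin J$.

Choose smooth $Y_i:\mathbb T\to[0,1]$ equal to $1$ on $J_i\setminus I$ and to $0$ off $J_i$. Write $Y=(Y_0,\dots,Y_3)$. The first lemma realizes angle doubling as a gradient map.

**Lemma 1 (Clock).** *There are a smooth curve $\gamma:\mathbb T\to\mathbb R^{14}$ and $r_1\in(0,1/10]$ such that, with $\iota=(\gamma,Y)$, the map*

$$(u,\xi)\mapsto p=\iota(u)+\xi,\qquad \xi\perp\iota'(2u),\quad|\xi|<2r_1,$$

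*is a diffeomorphism onto an open set $\mathcal U\subset\mathbb R^{18}$. Writing $u=\pi(p)$, there is a smooth $\Psi:\mathcal U\to\mathbb R$ with $\nabla\Psi(p)=\iota(2\pi(p))$.*

**The registers.** An amplified batch mean lies in the cube $\mathcal C=[-1,1]^q$, whose diameter grows with $q$. To keep all constants dimension-free, we coil the cube into a bounded set.

**Lemma 2 (Coil).** *There are $N\le Cq\log(2q)$ and smooth maps $\Gamma:\mathbb R^q\to\mathbb R^N$, $\chi:\mathbb R^N\to[0,1]$ and $\Pi:U\to\mathbb R^q$, with $U$ open and containing the support of $\chi$, such that:*

1. *$\Pi\circ\Gamma$ is the identity near $\mathcal C$, $\chi=1$ near $\Gamma(\mathcal C)$, and $\chi=0$ near $\{|x|\le1/2\}$.*
2. *$|\Gamma|\le C$ on $\mathcal C$. For $k\ge1$, the $k$-th derivatives of $\Gamma$ on $\mathcal C$, of $\Pi$ on $U$, and of $\chi$ are bounded by constants depending only on $k$.*

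Both lemmas are proved in Appendix B.

**The loss.** Let $\sigma(v)=\tanh(\Lambda v)$ act coordinatewise, and write $\sigma^r$ for its $r$-th iterate. Define

$$H_0=\Gamma\circ\sigma,\qquad H_1=H_2=H_3=\chi\cdot(\Gamma\circ\sigma\circ\Pi),\qquad h=\chi\cdot(\sigma\circ\Pi),$$

where products with $\chi$ are extended by zero. Let $A:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$.

The weights are $w=(p,ax)$, where $a>0$ is a small constant and $x=(x^0,x^1,x^2,x^3)\in\mathbb R^q\times(\mathbb R^N)^3$. Let $y=(y^0,\dots,y^3)$ be the last four coordinates of $p$. Set

$$V(z,y,x)=z\cdot x^0+\sum_{i=0}^3A(y^i)\,x^{i^+}\!\cdot H_i(x^i)+A(y^1)\,z\cdot h(x^1),$$

$$\ell(z,w)=\tfrac12|w|^2-\Psi(p)-a^2V(z,y,x).\tag{2}$$

Under $\rho$, the angle $u$ is uniform, $\xi$ is uniform in its ball of radius $r_1$, and $x$ is uniform in $\{|x|\le1/2\}$. We multiply (2) by a cutoff that no orbit sees, and add a constant.

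*Proof of Theorem 2 (sketch).* The angle doubles exactly at each step, and the registers are reset whenever it lies outside $J$. The loss statistics can therefore be computed in closed form. If $\bar z$ is the mean of a random batch from $S$, then

$$\langle\ell_z\rangle_S=\langle\ell_0\rangle_S-a^2\,z\cdot\mathbb E\,\Theta(\bar z),\qquad\Theta(v)=v+\alpha\!\!\sum_{r=1,4,7,\dots}\!\!2^{-r}\sigma^{r+1}(v),\tag{3}$$

where $\alpha=\int_{\mathbb T}A(Y_1(u))\,du>0$. The scalar function $\Theta$ satisfies $\Theta(v)\gtrsim v^\kappa$ for small $v>0$, so it magnifies the small contribution of each sample to a batch mean. Appendix C contains the full proof.

## 5 Discussion and conclusion

*Mixing must be compared with expansion.* The $1/n$ rate proposed by Chandramoorthy et al. holds for smooth losses whenever $\lambda\Lambda<1$. Beyond this threshold, large batches can cost a factor $m^{1-\kappa}$ in both stability and generalization.

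*Typical rates do not reveal $\kappa$.* For every $\Lambda$, our example has top Lyapunov exponent $\log2$, and its loss autocovariance at lag $\tau$ is $O(2^{-\tau/2})$. It also mixes at essentially the same rate from every Lipschitz density of initial angles (Appendix C.5). The overfitting comes from rare stretches that affect none of these rates.

*What remains open.* Our losses are constructed, and we make no claim that neural networks attain these bounds. The examples cover every $\kappa\le1$, but only with $\lambda=1/2$. They leave open whether better exponents hold when $\Lambda$ is close to $1$. We also leave open the factor $m^{o(1)}$, and the exact generalization gap when $d\ll m\ll n$.

## Appendix A. Proof of Theorem 1

We combine symmetrization, as in the polynomial method (Nisan and Szegedy, 1994), with the telescoping used in Bernstein's inverse theorems of approximation theory. The following Landau–Kolmogorov inequality is classical.

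**Lemma 3.** *Let $k\ge2$. If $g\in C^k[0,1]$, $|g|\le b_0$ and $|g^{(k)}|\le b_k$, then $|g'(0)|\le4k^2\max(b_0,\,b_0^{1-1/k}b_k^{1/k})$.*

*Proof.* We may assume $b_0,b_k>0$. Put $s_0=\min(1,(b_0/b_k)^{1/k})$. The Taylor polynomial of degree $k-1$ at $0$ is bounded by $2b_0$ on $[0,s_0]$. Markov's inequality for polynomials bounds its derivative there by $4k^2b_0/s_0$. ∎

Fix $z,z'\in\mathcal Z$ and $k\ge2$. Constants in this appendix may depend on $k$. Write $F_t(S)=\mathbb E\,\ell(z,w_t)$, and let $S^{i\leftarrow z'}$ be $S$ with $z_i$ replaced by $z'$.

**Mixed derivatives.** Fix $w_0$ and the batches. For $\theta\in[0,1]^n$, run the algorithm with $i$-th loss $(1-\theta_i)\ell(z_i,\cdot)+\theta_i\ell(z',\cdot)$. Each step has the form $w_{j+1}=\Phi_j(\theta,w_j)$, with $\Phi_j$ affine in $\theta$. By Assumption 1, $\|D_w^l\Phi_j\|\le C$ for $1\le l\le k$, and $\|\partial_{\theta_i}D_w^l\Phi_j\|\le C/m$ for $0\le l\le k$.

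For $E\subset[n]$ let $\partial_E=\prod_{i\in E}\partial_{\theta_i}$. We claim that

$$|\partial_Ew_t|\le C(\Lambda^t/m)^{|E|}\qquad(1\le|E|\le k).\tag{4}$$

The chain rule gives $\partial_Ew_{j+1}=D_w\Phi_j\,\partial_Ew_j+\mathcal R_j$. By Assumption 2,

$$|\partial_Ew_t|\le K\sum_{j<t}\Lambda^{t-1-j}|\mathcal R_j|.$$

If $|E|=1$, then $|\mathcal R_j|\le C/m$ and (4) follows. Otherwise $\mathcal R_j$ is a sum of boundedly many terms of two kinds:

- $D_w^l\Phi_j[\partial_{E_1}w_j,\dots,\partial_{E_l}w_j]$, for a partition of $E$ into $l\ge2$ parts;
- $\partial_{\theta_i}D_w^l\Phi_j[\partial_{E_1}w_j,\dots,\partial_{E_l}w_j]$, for $i\in E$ and a partition of $E\setminus\{i\}$.

By induction on $|E|$, each term is at most $C(\Lambda^j/m)^{|E|}$. Summing the geometric series proves (4). One more application of the chain rule gives $|\partial_E\ell(z,w_t)|\le C(\Lambda^t/m)^k$ for $|E|=k$.

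**Random replacement.** Let the $\theta_i$ be independent Bernoulli($s$) variables, and let $f_t(s)$ be the expectation of $\ell(z,w_t)$ over $\theta$, $w_0$ and the batches. This is a polynomial in $s$, and

$$f_t^{(k)}(s)=k!\;\mathbb E\sum_{|E|=k}\Delta_E\,\ell(z,w_t),$$

where $\Delta_E$ is the mixed difference between the values $1$ and $0$ of $(\theta_i)_{i\in E}$.

Each difference is at most $2^kB_0$. It is also the integral of $\partial_E\ell(z,w_t)$ over a unit cube. It vanishes unless $E\subset\bigcup_{j<t}\Xi_j$, and this union has at most $mt$ elements. Hence

$$|f_t^{(k)}|\le C(mt)^k\min(1,\Lambda^t/m)^k=C\big(t\min(m,\Lambda^t)\big)^k.$$

Every $\theta\in\{0,1\}^n$ corresponds to a training set of size $n$. Assumption 3 therefore gives $|f_{t+1}-f_t|\le2M\lambda^t$ on $[0,1]$. By Lemma 3,

$$|f_{t+1}'(0)-f_t'(0)|\le C(t+1)\lambda^{t(1-1/k)}\min(m,\Lambda^t).\tag{5}$$

Define $W_k(x)=\sum_{t\ge0}(t+1)\lambda^{t(1-1/k)}\min(x,\Lambda^t)$. Since $f_0$ is constant, (5) shows that

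$$T_t(S,z'):=\sum_{i=1}^n\big[F_t(S^{i\leftarrow z'})-F_t(S)\big]=f_t'(0)$$

satisfies $|T_t(S,z')|\le CW_k(m)$ for all $t$, $S$ and $z'$.

**A prescribed replacement.** The function $F_t$ is symmetric in the samples. Let $S=(z_1,z_2,\dots,z_n)$ and $S'=(z_1',z_2,\dots,z_n)$. For $i\ge2$, the lists $S^{i\leftarrow z_1'}$ and $(S')^{i\leftarrow z_1}$ are permutations of each other. Therefore

$$T_t(S,z_1')-T_t(S',z_1)=(n+1)\big[F_t(S')-F_t(S)\big].$$

It follows that $|F_t(S')-F_t(S)|\le CW_k(m)/n$ for every $t$, and so $\beta\le CW_k(m)/n$.

**The expected gap.** Let $L_{\mathcal D}(w)$ and $L_S(w)$ be the population and empirical losses, and put $G_t=\mathbb E[L_{\mathcal D}(w_t)-L_S(w_t)]$. Then $G_0=0$ and $G_t\to G$. Take $z=z'$ to be a fresh sample from $\mathcal D$. Exchanging it with each $z_i$ gives $G_t=-\mathbb Ef_t'(0)/n$, so (5) bounds $n|G_{t+1}-G_t|$.

Under Assumption 4 we also have

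$$|G_{t+1}-G_t|\le4M\lambda^t\;\mathbb E\sup_{|w|\le M}|L_{\mathcal D}(w)-L_S(w)|\le C\lambda^t\sqrt{d/n}.$$

The last step is Dudley's entropy bound for a bounded Lipschitz class indexed by a Euclidean ball (Vershynin, 2018, Chapter 8). Taking the smaller bound for each $t$ gives $|G|\le CW_k(\min(m,\sqrt{nd}))/n$.

**Summation.** Recall that $\lambda=\Lambda^{-\kappa}$. If $\kappa>1$, choose $k$ with $\kappa(1-1/k)>1$. Then $W_k$ is bounded. If $\kappa\le1$, we may assume $\varepsilon<\kappa$, and

$$\min(x,\Lambda^t)\le x^{1-\kappa+\varepsilon}\Lambda^{t(\kappa-\varepsilon)}.$$

Choosing $k>\kappa/\varepsilon$ gives $W_k(x)\le C_\varepsilon x^{1-\kappa+\varepsilon}$. ∎

## Appendix B. The clock and the coil

### B.1 Proof of Lemma 1

Put $E_k(u)=e^{2\pi\mathrm iku}/(2\pi k)$ and $c_k=1-k/7$. Define

$$\gamma=\Big(E_1,\ \big(\sqrt{c_k}\,(E_k+E_{2k})\big)_{k=1}^6\Big)\in\mathbb C^7=\mathbb R^{14}.$$

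The first coordinate makes $\gamma$ an embedding. With the real inner product,

$$\gamma'(u)\cdot\gamma'(2u)=\cos2\pi u+\sum_{k=1}^6c_k\,(1+\cos2\pi ku+\cos4\pi ku+\cos6\pi ku).$$

We have $\sum c_k=3$, and nonnegativity of the Fejér kernel gives $\sum c_k\cos kx\ge-1/2$. So the expression is at least $-1+3-3/2=1/2$.

The derivative $Y'$ vanishes off $I$. By (F2), $Y'(u)\cdot Y'(2u)=Y'(u)\cdot Y(2u)=0$ for all $u$. In particular $\iota'(u)\cdot\iota'(2u)\ge1/2$, so the hyperplane $\iota'(2u)^\perp$ is transverse to the curve at $\iota(u)$. The map $(u,\xi)\mapsto\iota(u)+\xi$ is thus injective on the compact set $\{\xi=0\}$ and has invertible differential there. It is a diffeomorphism on $\{|\xi|<2r_1\}$ for small $r_1$.

Since $\gamma(-u)=\overline{\gamma(u)}$, the function $\iota'(u)\cdot\iota(2u)=\gamma'(u)\cdot\gamma(2u)$ is odd. It therefore has a primitive $b$ on $\mathbb T$. With $u=\pi(p)$, define

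$$\Psi(p)=(p-\iota(u))\cdot\iota(2u)+b(u).$$

Then

$$\nabla\Psi(p)=\iota(2u)+\big[2(p-\iota(u))\cdot\iota'(2u)-\iota'(u)\cdot\iota(2u)+b'(u)\big]\nabla\pi(p)=\iota(2u).\qquad∎$$

### B.2 Proof of Lemma 2

We use a random embedding in the spirit of Baraniuk and Wakin (2009). Put $R=\sqrt q$, and let $\mathcal B_s$ be the closed ball of radius $s$ in $\mathbb R^q$, so that $\mathcal C\subset\mathcal B_R$. Let $X_1,\dots,X_{N'}$ be independent smooth centered Gaussian fields on $\mathbb R^q$ with covariance $e^{-|v-v'|^2/2}$, where $N'\ge q\log(2q)$. Set $N=N'+1$ and

$$\Gamma_0=(X_1,\dots,X_{N'})/\sqrt{N'},\qquad\Gamma=(1,\Gamma_0).$$

**Upper bounds.** A $k$-th derivative of $X_1$ in unit directions has variance at most $(2k-1)!!$. Consider the Gaussian process $\zeta\cdot D^k\Gamma_0(v)[e,\dots,e]$, indexed by $v\in\mathcal B_{R+3}$ and unit vectors $e,\zeta$. Its standard deviation is at most $C_k/\sqrt{N'}$. Its increments between indices at distance $s$ have standard deviation at most $C_k\min(1,s)/\sqrt{N'}$.

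For $s\le1$, the index set has an $s$-net of log-cardinality at most $C(q\log(2q/s)+N'\log(2/s))$. By Dudley's inequality, the expected supremum is bounded in terms of $k$ alone. Apply Markov's inequality with failure probability $2^{-k-2}$, followed by polarization. With probability at least $1/2$,

$$\sup_{\mathcal B_{R+3}}\|D^k\Gamma\|\le C_k\quad\text{for all }k\ge0,\tag{6}$$

with constants independent of $q$ and $N'$.

**Lower bounds.** Put $r_0=\min(1,1/(4C_2))$. For fixed $v\ne v'$ and a fixed unit vector $e$, both

$$|D\Gamma(v)e|^2\qquad\text{and}\qquad\frac{|\Gamma(v)-\Gamma(v')|^2}{2(1-e^{-|v-v'|^2/2})}$$

are averages of $N'$ independent squared standard Gaussians. Each is at least $1/4$ except with probability $e^{-cN'}$.

Take nets of a small absolute mesh for the pairs $(v,e)$, and for the pairs $(v,v')$ with $|v-v'|\ge r_0$. These have $\exp(O(q\log2q))$ points. For $N'=\lceil Cq\log(2q)\rceil$, a union bound yields a realization satisfying (6) and all the inequalities on the nets.

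By (6), throughout $\mathcal B_{R+3}$ we then have $|D\Gamma(v)e|\ge1/4$, and $|\Gamma(v)-\Gamma(v')|\ge c$ when $|v-v'|\ge r_0$. For closer pairs, Taylor's formula gives $|\Gamma(v)-\Gamma(v')|\ge|v-v'|/8$. Thus

$$|\Gamma(v)-\Gamma(v')|\ge c\min(1,|v-v'|)\qquad(v,v'\in\mathcal B_{R+3}).\tag{7}$$

**The inverse.** Let $U$ be the open $r$-neighborhood of $\Gamma(\mathcal B_{R+2})$, for a small absolute $r\le1/4$. Given $x\in U$, choose $v_0\in\mathcal B_{R+2}$ with $|x-\Gamma(v_0)|<r$. By (7), every minimizer of $\frac12|x-\Gamma(v)|^2$ over $\mathcal B_{R+3}$ lies in the ball of radius $2r/c<1$ about $v_0$. On that ball the Hessian is at least $1/16-O(r)\ge1/32$.

The minimizer $\Pi(x)$ is therefore unique, and it solves $D\Gamma(v)^\top(\Gamma(v)-x)=0$. By the implicit function theorem, $\Pi$ is smooth. Differentiating the equation repeatedly and using (6) bounds $D^k\Pi$ in terms of $k$ alone. Clearly $\Pi\circ\Gamma$ is the identity on $\mathcal B_{R+2}$.

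**The cutoff.** Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. On $U$ put

$$\chi(x)=\psi\big(4|x-\Gamma(\Pi x)|^2/r^2\big)\,\psi\big(|\Pi x|-R\big).$$

Its support lies within $r/2$ of $\Gamma(\mathcal B_{R+1})$, so it extends smoothly by zero. Its derivatives are bounded as required, because the second factor varies only where $|\Pi x|\ge1$. It equals $1$ near $\Gamma(\mathcal C)$. Since $|\Gamma|\ge1$, it vanishes on $\{|x|<3/4\}$. ∎

## Appendix C. Proof of Theorem 2

### C.1 The orbits

Consider any sequence $P_t$. Its means $\bar z_t$ satisfy $\|\bar z_t\|_1\le1$. Since $V$ is affine in $z$, a step on the loss (2) reads

$$p_{t+1}=\iota(2u_t)+a^2\big(0,\nabla_yV(\bar z_t,y_t,x_t)\big),\qquad x_{t+1}=\nabla_xV(\bar z_t,y_t,x_t),\tag{8}$$

where $u_t=\pi(p_t)$. We call the second term of $p_{t+1}$ the *kick*, and $A(y^i)$ the $i$-th *gate*.

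On $\mathcal U$ we have $|y-Y(u)|<1/5$. So if $u\notin J_i$, gate $i$ vanishes near $p$. If $u\notin I$, every gate is locally constant with value $Y_i(u)\in\{0,1\}$, and the kick vanishes near $p$. In particular,

$$u_t\notin J\quad\Longrightarrow\quad p_{t+1}=\iota(2u_t),\qquad x_{t+1}=(\bar z_t,0,0,0).\tag{9}$$

We call such a time a *reset*. If instead $u_t\in J_i$, then only registers $0$, $i$ and $i^+$ of $x_{t+1}$ can be nonzero, and

$$x_{t+1}^{i^+}=A(y_t^i)\,H_i(x_t^i).\tag{10}$$

**Lemma 4.** *There are $R_1\ge1$ and $a>0$, depending only on $\Lambda$, such that every orbit of (8) starting in the support of $\rho$ satisfies the following.*

- *(a) $|\xi_t|\le r_1$, $|x_t|\le R_1$ and $u_{t+1}=2u_t$. Also, $\xi_{t+1}=0$ unless $u_t\in I$.*
- *(b) If $t\ge1$ and $u_t\in J_i$, then $x_t^{i^+}=0$.*
- *(c) If $u_t\in J_i$ with $i\ne0$, then $x_t^i\in\Gamma(\mathcal C)$ or $|x_t^i|\le1/2$.*

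*Proof.* The coordinatewise map $\sigma$ takes values in $\mathcal C$, and its derivatives have dimension-free bounds. By Lemma 2, the maps $H_i$ and $\bar z_t\cdot h$, with all their derivatives, are bounded independently of $q$.

We use induction on $t$. The bounds in (a) and statement (c) hold at $t=0$. If $u_t\in J_i$, then $|x_t^{i^+}|\le1/2$, by (b) or by the choice of $\rho$. Hence $|\nabla_xV|$ and $|\nabla_yV|$ are at most a constant $R_1\ge1$ that does not depend on $a$. Choose $a$ with $a^2R_1\le r_1$.

A nonzero kick requires $u_t\in I$. In that case $Y'(4u_t)=0$ by (F2), so the kick is orthogonal to $\iota'(4u_t)$. By Lemma 1, the point $p_{t+1}$ has angle $2u_t$, and $\xi_{t+1}$ is the kick. This proves (a).

Now let $u_{t+1}\in J_i$. If $t$ is a reset, (b) and (c) follow from (9). Otherwise (F1) gives $u_t\in J_j\setminus I$ with $j^+=i$, so gate $j$ equals $1$. Then (b) holds because $(j^+)^+\notin\{0,j,j^+\}$. By (10), $x^i_{t+1}=H_j(x_t^j)$. This lies in $\Gamma(\mathcal C)\cup\{0\}$, by the definition of $H_0$ if $j=0$ and by (c) at time $t$ otherwise. ∎

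Multiply (2) by a cutoff in $p$ that is compactly supported in $\mathcal U$ and equals $1$ near $\{|\xi|\le r_1\}$. Multiply it also by a radial cutoff in $x$ that equals $1$ on $\{|x|\le R_1+1\}$ and vanishes outside $\{|x|\le R_1+2\}$. After adding a constant, we obtain a nonnegative loss on $\mathbb R^d$, with $d=18+q+3N$. It satisfies Assumption 1 uniformly in $q$ and has the same orbits. To increase $d$, append to $x$ coordinates on which $V$ does not depend.

### C.2 Expansion

The identity $\pi(p_{t+1})=2\pi(p_t)$ persists for all weights near $w_t$. If $u_t\notin I$, this is because the kick vanishes nearby. If $u_t\in I$, the orthogonality argument of Lemma 4 applies nearby, since $I$ is open.

By (9), a composition of $r$ steps whose last step is a reset is therefore locally

$$w\mapsto\big(\iota(2^r\pi(p)),\ \text{constant}\big).\tag{11}$$

Its derivative has norm at most $C2^r\le C\Lambda^r$.

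Split any product of Jacobians after its last reset, if it has one. It remains to treat a stretch of steps whose angles all lie in $J$. By (F2), only the last of these angles can lie in $I$, and we discard that step at the cost of a constant. Let $r$ steps remain. At each of them the gates are locally constant, so $p$ and $x$ evolve separately. The $p$-part has derivative at most $C2^r$.

For the $x$-part, a step with gate $i$ reads only registers $i$ and $i^+$, and its derivative takes values in those two registers. From the second step on we have $i\ne0$, and the incoming tangent vector $\dot x$ has $\dot x^{i^+}=0$, as in Lemma 4(b). The outgoing vector then has norm at most $C|\dot x^i|$, and its component in register $i^+$ is $DH_i(x^i)\dot x^i$. It thus suffices to bound the product of the matrices $DH_i(x^i)$ along the stretch.

By Lemma 4(c), either one of these matrices is zero, or all of them are evaluated on $\Gamma(\mathcal C)$. There,

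$$DH_i(\Gamma(v))=D\Gamma(\sigma(v))\,D\sigma(v)\,D\Pi(\Gamma(v)),\qquad D\Pi(\Gamma(v))\,D\Gamma(v)=\mathrm{Id}.$$

By (10) the product telescopes to $D\Gamma\,(D\sigma\cdots D\sigma)\,D\Pi$. Its norm is at most $C\Lambda^r$, because $\|D\sigma\|\le\Lambda$. This proves Assumption 2.

### C.3 Mixing and time averages

Fix $S$. Take independent fair bits $(b_t)_{t\in\mathbb Z}$ and independent batches $(\Xi_t)_{t\in\mathbb Z}$, and put $u_t=\sum_{j\ge1}b_{t+j}2^{-j}$. By (F1), for $r\ge1$,

$$\mathbb P(u_t,\dots,u_{t+r-1}\in J)\le8\delta\,2^{-(r-1)}\le2^{-r}.\tag{12}$$

Almost surely, resets occur at arbitrarily negative times. Define $w_t^*$ by starting from (9) at the last reset before $t$ and iterating. This is a stationary orbit. Let $\mu_S$ be the law of $w_0^*$.

Run the algorithm from $w_0\sim\rho$, with the same angle $u_0$ and the same batches. By (9), $w_t=w_t^*$ after the first reset at a nonnegative time. So (12) gives

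$$\|\mathrm{Law}(w_t)-\mu_S\|_{\rm TV}\le2^{-t}.$$

With Lemma 4(a), this proves Assumptions 3 and 4. The process $(w_t^*)$ is a factor of an i.i.d. sequence and is therefore ergodic. Birkhoff's theorem gives part 2.

### C.4 Loss statistics and lower bounds

**Proof of (3).** Along orbits,

$$\ell(z,w)=\ell(0,w)-a^2z\cdot\big(x^0+A(y^1)h(x^1)\big).$$

We evaluate this on the stationary orbit at time $0$. By (8) and Lemma 4(b), $x_0^0=\bar z_{-1}$.

The second term vanishes unless $u_0\in J_1$. In that case let $-r-1$ be the last reset before time $0$. If $u_{-r}\notin J_0$, the register read at time $-r$ is zero. By (10), so is every register read later in the stretch, and $h(x_0^1)=0$.

If $u_{-r}\in J_0$, then $r\equiv1\pmod3$, and (9) and (10) give $x_0^1=\Gamma(\sigma^r(\bar z_{-r-1}))$. Moreover $y_0=Y(u_0)$, because $u_{-1}\notin I$. The second term then equals

$$A(Y_1(u_0))\,\sigma^{r+1}(\bar z_{-r-1}).$$

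For a given $r\equiv1\pmod3$, this case occurs exactly when $\mathrm{dist}(u_{-r},o_0)<\delta2^{-r}$. The preceding reset is automatic, by (F1), since $0$ is not a successor. The expectation of $A(Y_1(u_0))$ restricted to this event is $\alpha2^{-r}$. The angles are independent of the batches, and (3) follows.

**The response function.** The scalar function $\Theta$ is odd and increasing. From $\tanh s\ge s/(1+s)$ for $s\ge0$, we get $1/\sigma(v)\le1/(\Lambda v)+1$ for $v>0$. Iterating and using $\Lambda\ge2$ gives $1/\sigma^r(v)\le1/(\Lambda^rv)+2$. Hence $\sigma^r(v)\ge\frac13\min(1,\Lambda^rv)$. Grouping the terms of $Q$ in threes, we obtain

$$\Theta(1/x)\ge\frac{\alpha}{18}\,\frac{Q(x)}{x}\qquad(x\ge1).\tag{13}$$

**Part 3.** Take $S=(0,\dots,0)$ and $S'=(e_1,0,\dots,0)$. By (3), the difference $\langle\ell_0\rangle-\langle\ell_{e_1}\rangle$ equals $0$ for $S$ and $a^2(m/n)\Theta(1/m)$ for $S'$. Therefore

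$$2\beta\ge a^2\,\frac mn\,\Theta(1/m)\ge c\,\frac{Q(m)}n.$$

**Part 4.** Let $\bar z_S$ be the mean of $S$. Since $\mathcal D$ has mean zero, (3) gives $R_S-\hat R_S=a^2\,\bar z_S\cdot\mathbb E\,\Theta(\bar z)$. Samples outside the batch are centered and independent of $\bar z$, so

$$G=a^2\,\frac mn\,\mathbb E[\bar z\cdot\Theta(\bar z)]=a^2\,\frac{mq}n\,\mathbb E[v\,\Theta(v)],$$

where $v$ is the first coordinate of the mean of $m$ independent samples.

We have $\mathbb E(mv)^2=m/q$. Because $q\le m$, we also have $\mathbb E(mv)^4\le m/q+3(m/q)^2\le4(m/q)^2$. With $x=\sqrt{2mq}$, the Paley–Zygmund inequality gives $\mathbb P(|v|\ge1/x)\ge1/16$. By (13),

$$G\ge a^2\,\frac{mq}{n}\cdot\frac1{16x}\cdot\frac{\alpha\,Q(x)}{18x}\ge c\,\frac{Q(\sqrt{mq})}{n}.\qquad∎$$

### C.5 Further properties of the example

**Lyapunov exponent.** By (11), the derivative of the first $t$ steps has norm comparable to $2^t$ whenever the last step is a reset. By (12) and the Borel–Cantelli lemma, the gaps between resets near time $t$ are almost surely $O(\log t)$. One-step derivatives are bounded, so the top Lyapunov exponent is $\log2$.

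**Autocovariance.** Let $j=\lfloor\tau/2\rfloor$, and obtain $\tilde w$ from $w_0^*$ by resampling the bits $b_{j+1},b_{j+2},\dots$. This moves $u_{-k}$ by at most $2^{-j-k}$. Except with probability $C2^{-j}$, no past angle changes its membership in any $J_i$.

On that event $|\tilde w-w_0^*|\le C2^{-j}$. Indeed, if $u_{-1}\notin J$, this follows from (9). Otherwise $p_{-1}=\iota(u_{-1})$, the registers $x_{-1}$ are unchanged, and one step is Lipschitz.

By (12), except with probability $2^{-(\tau-j)}$, the state $w_\tau^*$ equals a function of $u_j$ and the batches from time $j$ on. These are independent of $\tilde w$. Since the loss is bounded and Lipschitz, $|\mathrm{Cov}(\ell(z,w_0^*),\ell(z,w_\tau^*))|\le C2^{-\tau/2}$.

**Other initial laws.** Consider any law on the support of $\rho$ whose angle has a Lipschitz density $f$. The density of $u_j$ is a Riemann sum of $f$, so it is within $\mathrm{Lip}(f)2^{-j}$ of $1$.

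On the event that the last reset before $t$ occurs at time $j$, the state $w_t$ is determined by $u_j$ and the batches. The event itself is determined by $u_j$, and it has probability at most $2^{-(t-1-j)}$ for a uniform angle. Summing over $j<t$ and adding the event that no reset occurs gives

$$\|\mathrm{Law}(w_t)-\mu_S\|_{\rm TV}\le C\big(1+t\,\mathrm{Lip}(f)\big)2^{-t}.$$
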